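# A sharp lower bound for inexact logarithmic-quadratic proximal methods with large relative errors, and a method that attains it

Claude

*Autonomous unpublished manuscript*

**Abstract** Yuan's criterion for the inexact logarithmic-quadratic proximal (LQP) method bounds the relative error along the proximal step by $\eta<1$. The relative norm of the error may be as large as $r(1+\mu)$, where $r$ is arbitrary and $\mu<1$ is the logarithmic weight. This paper determines what this freedom costs on continuous monotone complementarity problems of unrestricted dimension. Let $r\ge 3/2$, let the proximal parameters be at most $1$, and let the initial point be within distance $R$ of a solution. Up to absolute constant factors, the best deterministic method needs

$$1+\min\left\{\frac{r^4R^2}{(1-\eta)^2\varepsilon^2},\ \frac{r^3R}{(1-\eta)^{3/2}\max\{1-\eta,\mu\}^{1/2}\,\varepsilon}\right\}$$

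approximate solutions of LQP systems, in the worst case, to reach residual $\varepsilon$. The lower bound allows arbitrary query points and adaptive parameters, and a single-loop method attains it. Yuan's descent and prediction–correction methods attain only the first term of the minimum. For $\mu=0$, the exact asymptotic constant for the shortest proximal step is also found.

**Keywords** Nonlinear complementarity problems · Logarithmic-quadratic proximal · Inexact criterion · Lower bound · Acceleration

## 1 Introduction

Let $F:\mathcal R^n\to\mathcal R^n$ be continuous and monotone. We consider the nonlinear complementarity problem (NCP)

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0, \tag{1.1}$$

which is assumed to have a solution. Accuracy is measured by the Euclidean norm $\operatorname{res}(x)=\|\min\{x,F(x)\}\|$.

Given $x>0$ and $c>0$, the inexact LQP method of Auslender, Teboulle and Ben-Tiba [2] looks for $\tilde x>0$ such that

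$$\xi=cF(\tilde x)+\tilde x-(1-\mu)x-\mu X^2\tilde x^{-1},\qquad X=\operatorname{diag}(x), \tag{1.2}$$

is small. The errors were summable in [2], and Burachik and Svaiter [3] introduced a fixed relative tolerance. Writing $e=x-\tilde x$, Yuan [15] required only

$$|\xi^Te|\le\eta\|e\|^2\qquad\text{and}\qquad\|\xi\|\le r(1+\mu)\|e\|. \tag{1.3}$$

He proved that a descent method and a prediction–correction method converge for every $\eta<1$ and every $r>\eta$, however large. A large $r$ makes each system easier to solve. We ask how many more systems must then be solved, and whether a better correction step can avoid this increase.

To include points on the boundary, we restate (1.2). A *query* is a pair $(x,c)\in\mathcal R^n_+\times(0,1]$. An *answer* is a triple $(\tilde x,\pi,F(\tilde x))$, and its error $\xi$ is defined by

$$\tilde x,\pi\ge0,\qquad \tilde x_i\pi_i=\mu e_i^2\ \ (1\le i\le n),\qquad \xi=cF(\tilde x)-\pi-(1+\mu)e. \tag{1.4}$$

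For $x>0$ and $\mu>0$ this is exactly (1.2). For $\mu=0$ it is the approximate proximal point step. An answer is *admissible* if (1.3) holds. Any other upper bound on $c$ reduces to $1$ by scaling $F$.

A *deterministic method* makes $N$ queries and then outputs a point. Each of its choices may be any function of $x^0$, the parameters and the previous answers. Let $\mathcal E_N$ be the smallest residual of the output that such a method can guarantee. The guarantee must hold in every dimension, for every $F$ and $x^0>0$ with a solution within distance $R$ of $x^0$, and for all admissible answers. Let $\mathcal D_N$ be the corresponding optimal guarantee for the smallest of the $N$ values $\|e\|/c$.

Throughout, $\eta,\mu\in[0,1)$ and $r\ge3/2$, which includes the values tested in [15]. Put

$$a=1-\eta,\qquad b=\max\{a,\mu\},\qquad \kappa=\frac{r^2}{a},\qquad \Gamma_N=\frac{\kappa}{\sqrt{N(1+bN/\kappa)}}.$$

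The main result is that, for every $N\ge1$,

$$\frac{\Gamma_NR}{25}\le\mathcal E_N\le1300\,\Gamma_NR,\qquad \frac{\Gamma_NR}{9r}\le\mathcal D_N\le\frac{279\,\Gamma_NR}{r}. \tag{1.5}$$

The numerical constants are not optimized. Solving for $N$ gives the formula in the abstract, and three consequences follow.

1. No deterministic method improves on the order $\kappa R/\sqrt N$ during the first $\kappa/b$ queries.
2. Afterwards the rate $1/N$ is attainable, but its coefficient is necessarily cubic in $r$.
3. When $\mu>1-\eta$, the logarithmic term lowers this coefficient by a factor of order $\sqrt{\mu/(1-\eta)}$ compared with $\mu=0$.

The closest earlier results concern Euclidean proximal steps. For exact resolvents, the optimal rate $1/N$ is attained by the methods of Kim [6] and Lieder [8], and Park and Ryu [11] proved the matching lower bound. Under the hybrid proximal extragradient criterion [12], Monteiro and Svaiter [9] obtained the pointwise rate $1/\sqrt N$. Alves, Monteiro and Svaiter [1] improved it to $1/N$, up to a logarithm, by regularization. Jiang and Yoon [5] obtain $1/N$ when the error is measured relative to the distance from an extrapolated point. All these criteria have tolerance at most one, so they exclude the large errors allowed by (1.3). To our knowledge, no lower bound depending on the tolerances in (1.3) was known.

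Our lower bound uses the resisting-oracle technique of Nemirovski and Yudin [10], with a chain of coordinates in the spirit of [11]. The backward schedule of our method is modelled on the dual-anchor iteration of Yoon, Kim, Suh and Ryu [13], whose robustness to noise is exploited in [7,14]. Treating the logarithmic term as an approximate normal vector follows [3].

Section 2 proves the lower bounds in (1.5), and Sect. 3 presents the method that gives the upper bounds. The two methods of [15] are examined in Sect. 4. Section 5 finds the exact constant for $\mu=0$, and Sect. 6 concludes.

## 2 The lower bound

Let $s$ and $m$ be positive numbers satisfying

$$s\le m,\qquad (a+\mu)m<1,\qquad \Lambda:=\frac{(r^2-1)(1-\mu m)}{a}+2-\frac1s>0. \tag{2.1}$$

For (1.5) we shall take

$$s=\frac{1}{2+\kappa/4},\qquad m=\frac{4}{9b}. \tag{2.2}$$

Since $\kappa\ge9/4$ and $b\le1$, this choice gives $s<4/9\le m$, $(a+\mu)m\le8/9$ and $1-\mu m\ge5/9$. As $r^2-1\ge5r^2/9$, it also gives $\Lambda\ge19\kappa/324$. Thus (2.1) holds.

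Fix a number $g_0$ with

$$0<g_0<g_*:=\frac{R^2}{Ns(1+Ns/m)}.$$

Choose $\sigma>s$ and $0<\omega<R/\sqrt N$ so that

$$\frac{(\omega/\sigma)^2}{1/s+N/m}>g_0, \tag{2.3}$$

and put $G=\sqrt{\Lambda g_0}$. A small $\lambda>0$, and then a large integer $q$, will be chosen below. Constants in $O(\cdot)$ may depend on the numbers already fixed, but not on $\lambda$, $q$ or the query.

**The problem.** Let $\omega_l=\omega-l\lambda$ for $1\le l\le N$. Let $K$ be the $N\times N$ matrix with entries $\sigma$ below the diagonal, $\sigma-s$ on it and $-\sigma$ above it. Its symmetric part is $(\sigma-s)$ times the identity. Hence, for each $z\in\mathcal R^N$, the linear complementarity problem

$$0\le p\ \perp\ z-(\omega_l)_{l\le N}+Kp\ge0 \tag{2.4}$$

has a unique solution $p(z)$ [4, Sect. 3.1]. Complementarity gives

$$(\sigma-s)\|p(z)-p(z')\|^2\le-(p(z)-p(z'))^T(z-z'),$$

so $-p$ is monotone and Lipschitz continuous.

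Let $n=q+1$. For distinct indices $i_1,\dots,i_N\le q$ and $0<\varepsilon_0\le\lambda$, define

$$\begin{aligned}
F_{i_l}(x)&=\lambda-p_l(x_{i_1},\dots,x_{i_N}) &&(1\le l\le N),\\
F_i(x)&=\lambda &&(\text{all other } i\le q),\\
F_n(x)&=G\min\{1,\max\{-1,(x_n-G)/\varepsilon_0-1\}\}.
\end{aligned} \tag{2.5}$$

This mapping is monotone and Lipschitz continuous. Take $x^0_i=\lambda/\sqrt q$ for $i\le q$, and $x_n^0=G$.

For small $\lambda$, a solution is given by $x^*_{i_l}=\omega_l-\lambda(K\mathbf 1)_l$, $x_n^*=G+\varepsilon_0$, and $x^*_i=0$ otherwise. Indeed, $p=\lambda\mathbf 1$ at this point. Moreover,

$$\|x^*-x^0\|\le\omega\sqrt N+O(\lambda)\le R.$$

**The answers.** The indices $i_l$ are selected as the method runs. Let $K_k$ be the leading $k\times k$ block of $K$, and define the symmetric matrix $M_k$ by

$$M_kp=sp+\frac{m-s}{N}(p_1+\dots+p_{k-1})(1,\dots,1,0)^T.$$

Its entries are nonnegative and its eigenvalues lie in $[s,m]$. Two applications of the Cauchy–Schwarz inequality give

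$$p^TM_kp\ge sp_k^2+\frac mN(p_1+\dots+p_{k-1})^2\ge\frac{(\mathbf 1^Tp)^2}{1/s+N/m}. \tag{2.6}$$

The $k$th query $(x,c)$, $1\le k\le N$, is answered as follows.

**Step 0** Among the indices $i\le q$ not yet selected, let $i_k$ minimize $x_i$. Put $I=(i_1,\dots,i_k)$ and $J=\{1,\dots,q\}\setminus I$. If some $j\in J$ has $x_j\le2c\lambda$, fix such a $j$ and set $\vartheta=1$. Otherwise set $\vartheta=0$.

**Step 1** Let $p\in\mathcal R^k$ be the unique solution of

$$0\le p\ \perp\ x_I-(\omega_l)_{l\le k}+(K_k+\vartheta cM_k)p\ge0. \tag{2.7}$$

Set $\tilde x_I=x_I+\vartheta cM_kp$ and $\tilde x_n=x_n$.

**Step 2** If $\vartheta=1$, set $\tilde x_j=x_j+c\delta$, with $\delta>0$ given by Lemma 2.2. On the remaining coordinates of $J$, solve (1.4) with $F_i=\lambda$ and $\xi_i=0$, as in Lemma 2.1. On all other coordinates take $\pi_i=\mu e_i^2/\tilde x_i$, or $\pi_i=0$ if $e_i=0$.

**Step 3** Report $F_I(\tilde x)=\lambda\mathbf 1-p$ and $F_J(\tilde x)=\lambda\mathbf 1$. Report $F_n(\tilde x)=-G$ if $x_n\le G$, and $F_n(\tilde x)=G$ otherwise.

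**Remark 2.1** The matrix $M_k$ takes a long step in a direction already known to the method. It takes only the short step $csp_k$ in the new coordinate. The move in coordinate $j$ carries no information and uses up the tolerance $\eta$. Each query therefore reveals only one link of the chain.

We shall use the fact that, whenever $\tilde x_i>0$, (1.4) reads

$$\xi_i=cF_i(\tilde x)-(1+\mu x_i/\tilde x_i)e_i. \tag{2.8}$$

**Lemma 2.1** *If $F_i=\lambda$, the $i$th coordinate of (1.4) has a solution with $\xi_i=0$ and $0\le e_i\le c\lambda$. If $x_i>2c\lambda$, then $e_i\ge c\lambda/3$.*

*Proof* Let $\tilde x_i$ be the larger root of $t^2-((1-\mu)x_i-c\lambda)t-\mu x_i^2$, and put $\pi_i=c\lambda-(1+\mu)e_i$. Then $\tilde x_i\ge0$ and $\tilde x_i\pi_i=\mu e_i^2$. This gives $\pi_i\ge0$ if $\tilde x_i>0$. If $\tilde x_i=0$, then $\mu x_i=0$ and $x_i\le c\lambda$, so again $\pi_i\ge0$. Hence $e_i\le c\lambda$, and (2.8) excludes $e_i<0$.

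If $x_i>2c\lambda$, then $x_i/\tilde x_i\le2$, and (2.8) gives $c\lambda\le3e_i$. □

The next lemma shows how a coordinate near the boundary makes a short step admissible.

**Lemma 2.2** *Let $I$ be a set of $O(1)$ indices and let $j\notin I$. Consider an answer with $\tilde x_j=x_j+c\delta$. Suppose that the following data do not depend on $\delta\ge0$:*

$$e_I=ct,\quad F_I(\tilde x)=f+O(\lambda),\quad \xi_I=cF_I(\tilde x)-Qe_I,\quad F_j(\tilde x)=O(\lambda),\quad x_j=O(c\lambda),$$

*where $Q$ is diagonal with entries in $[1,1+\mu+O(\lambda)]$. Suppose that $g=f^Tt$ lies between two positive constants, and that*

$$f_it_i\ge0\ \ (i\in I),\qquad s\|f\|^2\le g,\qquad \|t\|^2\le mg.$$

*For small $\lambda$ there is $\delta>0$ such that the restrictions of $e$ and $\xi$ to $I\cup\{j\}$ satisfy*

$$\xi^Te=-\eta\|e\|^2,\qquad \|e\|^2\ge c^2\Big(\frac{(1-\mu m)g}{a}-O(\lambda)\Big), \tag{2.9}$$

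$$\|\xi\|^2+c^2(\Lambda g-O(\lambda))\le r^2(1+\mu)^2\|e\|^2. \tag{2.10}$$

*Proof* We have $e_j=-c\delta$. Since $x_j\delta/(x_j+c\delta)\le x_j/c$, (2.8) gives $\xi_j=c(\delta+O(\lambda))$. Therefore

$$\frac{\xi^Te+\eta\|e\|^2}{c^2}=g-\sum_{i\in I}(Q_{ii}-1)t_i^2-a(\|t\|^2+\delta^2)+O(\lambda(1+\delta)).$$

The left side is continuous in $\delta$. At $\delta=0$ it is at least $(1-(a+\mu)m)g-O(\lambda)>0$, and it tends to $-\infty$ as $\delta\to\infty$. It therefore vanishes at some $\delta>0$, and necessarily $\delta=O(1)$. At this value both assertions of (2.9) hold.

Because $f_it_i\ge0$ and $Q_{ii}\ge1$, we have $f^TQt\ge g$. Hence

$$\frac{\|\xi\|^2}{c^2}=\|f-Qt\|^2+\delta^2+O(\lambda)\le\Big(\frac1s-2\Big)g+(1+\mu)^2\frac{\|e\|^2}{c^2}+O(\lambda).$$

Bounding $(r^2-1)(1+\mu)^2\|e\|^2$ from below by (2.9) gives (2.10). □

**Lemma 2.3** *The solution of (2.7) satisfies*

$$\|p\|\le\frac{\omega\sqrt N}{\sigma-s},\qquad \sigma\mathbf 1^Tp\ge\omega_k-x_{i_k}. \tag{2.11}$$

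*For every later choice of $i_{k+1},\dots,i_N\in J$, we have $p(\tilde x_{i_1},\dots,\tilde x_{i_N})=(p,0)$.*

*Proof* Complementarity and $x_I\ge0$ give $(\sigma-s)\|p\|^2\le\omega\mathbf 1^Tp$, which implies the first inequality. The last entry of $(K_k+\vartheta cM_k)p$ is at most $\sigma\mathbf 1^Tp$, because $c\le1$. The last row of (2.7) thus gives the second inequality.

By (2.7), the vector $(p,0)$ satisfies the first $k$ rows of (2.4) at $z=(\tilde x_{i_l})_{l\le N}$. For $l>k$, the choice of $i_k$ and Lemma 2.1 give $\tilde x_{i_l}\ge x_{i_k}-\lambda$. Also $\omega_l\le\omega_k-\lambda$. So row $l$ equals

$$\tilde x_{i_l}-\omega_l+\sigma\mathbf 1^Tp\ge x_{i_k}-\omega_k+\sigma\mathbf 1^Tp\ge0.$$

Uniqueness in (2.4) completes the proof. □

**Theorem 2.1** *Assume (2.1) and let $0<g_0<g_*$. There are $n$ and $x^0>0$ with the following property. For every deterministic method there are a Lipschitz continuous monotone $F$, with a solution within distance $R$ of $x^0$, and admissible answers such that*

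$$\frac{\|e\|^2}{c^2}\ge\frac{(1-\mu m)g_0}{a}\quad\text{at each of the $N$ queries}, \tag{2.12}$$

*and the output has residual at least $\sqrt{\Lambda g_0}$.*

*Proof* Answer the queries by Steps 0–3. Once the method has produced its output, choose $\varepsilon_0$ so that neither a query point nor the output has its last coordinate in $(G,G+2\varepsilon_0)$. By Lemma 2.3, all reported values agree with (2.5). At the output we have $|\min\{x_n,F_n(x)\}|\ge G$, which proves the residual bound. It remains to check (1.3) and (2.12).

**Case 1** $\vartheta=1$. Here $x_{i_k}\le x_j\le2\lambda$. Apply Lemma 2.2 with $f=-p$ and $t=-M_kp$, so that $g=p^TM_kp$. Since $\tilde x_I\ge x_I$, (2.8) allows us to take the entries of $Q$ in $[1,1+\mu]$. The three inequalities required of $f$ and $t$ follow from $p\ge0$ and the properties of $M_k$. By (2.6) and (2.11),

$$\frac{(\omega/\sigma)^2}{1/s+N/m}-O(\lambda)\le g\le O(1).$$

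In view of (2.3), we can fix $\lambda$ so small that (2.9) implies (2.12) and that $\Lambda g-O(\lambda)\ge G^2$ in (2.10).

The coordinates in $J\setminus\{j\}$ have $\xi_i=0$ and can only increase $\|e\|$. The last coordinate has $e_n=0$ and $|\xi_n|=cG$. Thus (1.3) holds.

**Case 2** $\vartheta=0$. Now $\xi$ vanishes on $J$ and $e$ vanishes outside $J$, so $\xi^Te=0$. By (2.11), $\|\xi\|=O(c)$, while Lemma 2.1 gives $\|e\|\ge c\lambda\sqrt{q-N}/3$. Taking $q$ large gives both (1.3) and (2.12). □

**Corollary 2.1** *The lower bounds in (1.5) hold.*

*Proof* With (2.2) we have $s\le4/\kappa$ and $s/m\le9b/\kappa$. Hence $g_*\ge\Gamma_N^2R^2/(36\kappa)$, and

$$\Lambda g_*>\Big(\frac{\Gamma_NR}{25}\Big)^2,\qquad \frac{(1-\mu m)g_*}{a}>\Big(\frac{\Gamma_NR}{9r}\Big)^2.$$

Take $g_0$ close to $g_*$. □

**Remark 2.2** A single coordinate carries the residual bound, so the bound also holds in the maximum norm used in the stopping test of [15]. The slope of $F_n$ depends on the method, and no bound on the Lipschitz constant is claimed. The last coordinate is not needed for (2.12).

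## 3 The derived accelerated method

Let $P_+$ denote the projection onto $\mathcal R^n_+$. For an answer to a query with $c=1$, define

$$\pi'=\max\{\pi-\mu|e|,0\},\qquad v=F(\tilde x)-\pi',\qquad g=v^Te-\pi'^T\tilde x, \tag{3.1}$$

where the maximum and the absolute value are componentwise.

Choose $H_0>H_1>\dots>H_N>0$, and put $h_k=H_k-H_{k+1}$ and $\tau_k=h_k/H_k$. Start with $y^0=x^0$ and $w^0=0$. For $k=0,\dots,N-1$, perform the following steps.

**Step 0** Extrapolation step

$$x^k=P_+[y^k-2H_{k+1}w^k],\qquad \nu^k=y^k-2H_{k+1}w^k-x^k.$$

**Step 1** Inexact LQP step

Obtain an admissible answer to $(x^k,1)$, and form $v^k$ by (3.1).

**Step 2** Averaging step

$$u^k=v^k+\frac{\nu^k}{2h_k},\qquad y^{k+1}=(1-\tau_k)y^k+\tau_k\tilde x^k,\qquad w^{k+1}=(1-\tau_k)w^k+\tau_ku^k.$$

The output is the point $\tilde x^k$ with the smallest residual.

**Remark 3.1** Apart from Step 1, an iteration takes $O(n)$ operations. The method needs $N$ in advance, but it does not need $R$.

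The first lemma collects the properties of one answer. Its last assertion is where the logarithmic term helps.

**Lemma 3.1** *An admissible answer with $c=1$ satisfies*

$$\|v\|\le(2r+3)\|e\|,\qquad 0\le\pi'^T\tilde x\le\mu\|e\|^2,\qquad \operatorname{res}(\tilde x)\le(2r+4)\|e\|. \tag{3.2}$$

*If $w\in\mathcal R^n$ and $x_i\ge2|w_i|/b$ whenever $w_i<0$, then*

$$w^Te-g\le\frac{\|w\|^2}{2b}-\frac a2\|e\|^2. \tag{3.3}$$

*Proof* By (1.4), $v=\xi+(1+\mu)e+\min\{\pi,\mu|e|\}$. This gives the first inequality in (3.2). The second follows from $0\le\pi'\le\pi$. For the third, note that

$$\operatorname{res}(\tilde x)\le\|v\|+\|\min\{\tilde x,\pi'\}\|\le\|v\|+\sqrt\mu\,\|e\|.$$

The contribution of coordinate $i$ to $g-\xi^Te$ is

$$(1+\mu)e_i^2+e_i\min\{\pi_i,\mu|e_i|\}-\pi_i'\tilde x_i.$$

Suppose $e_i\ge0$. This contribution is clearly at least $(1+\mu)e_i^2$ if $\pi_i\le\mu e_i$, and otherwise it equals $(1+\mu)e_i^2+\mu e_i\tilde x_i$. Suppose $e_i<0$. Then $\pi_i\le\mu|e_i|$, and the contribution equals $e_i^2+\mu e_i^2x_i/\tilde x_i$.

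Put $\theta_i=1$ in the first case and $\theta_i=x_i/\tilde x_i$ in the second. By (1.3),

$$g\ge a\|e\|^2+\mu\sum_i\theta_ie_i^2.$$

It therefore suffices to prove

$$w_ie_i\le\frac{w_i^2}{2b}+\Big(\frac a2+\mu\theta_i\Big)e_i^2.$$

This is Young's inequality if $b=a$, or if $b=\mu$ and $\theta_i\ge1/2$. In the remaining case, $b=\mu$ and $\theta_i<1/2$, so $e_i<0$ and $|e_i|/\tilde x_i>1/2$. There is nothing to prove if $w_i\ge0$. If $w_i<0$, then

$$\mu\theta_ie_i^2\ge\tfrac12\mu x_i|e_i|\ge|w_i||e_i|. \qquad\square$$

Set $S_k=H_0/H_k$, $\beta_k=S_{k+1}-S_k$ and $\Omega_k=\tau_kS_k$. Then

$$\Omega_k=\frac{H_{k+1}}{H_k}\beta_k,\qquad S_ky^k=x^0+\sum_{l<k}\beta_l\tilde x^l,\qquad S_kw^k=\sum_{l<k}\beta_lu^l. \tag{3.4}$$

We measure progress by

$$V_k=\sum_{l<k}\beta_lF(\tilde x^l)^T\tilde x^l-S_k(w^k)^Ty^k+H_0\|w^k\|^2,\qquad V_0=0.$$

**Lemma 3.2** *If a solution $x^*$ satisfies $\|x^*-x^0\|\le R$, then*

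$$V_k\ge H_0\|w^k\|^2-R\|w^k\|\ge-\frac{R^2}{4H_0}, \tag{3.5}$$

$$\frac{V_{k+1}-V_k}{\Omega_k}\le(w^k)^Te^k-g_k+h_k\|v^k\|^2+\frac{h_k}{H_{k+1}}\Big(\mu+\frac1{4H_{k+1}}\Big)\|e^k\|^2. \tag{3.6}$$

*Proof* Give $x^*$ weight $1$ and $\tilde x^l$ weight $\beta_l$ for $l<k$. The total weight is $S_k$. Sum the monotonicity inequalities over all pairs, multiplying each by the product of the two weights. Since $F(x^*)^Tx^*=0$, we get

$$S_k\sum_{l<k}\beta_lF(\tilde x^l)^T\tilde x^l\ge\Big(F(x^*)+\sum_{l<k}\beta_lF(\tilde x^l)\Big)^T\Big(x^*+\sum_{l<k}\beta_l\tilde x^l\Big).$$

The second factor is nonnegative and equals $S_ky^k+x^*-x^0$. The first is componentwise at least $S_kw^k$, because $F(x^*)\ge0$ and $u^l\le F(\tilde x^l)$. Hence $V_k\ge(w^k)^T(x^*-x^0)+H_0\|w^k\|^2$, which proves (3.5).

For (3.6), omit the index $k$ and write $H'=H_{k+1}$. Since $\nu^Tx=0$,

$$F(\tilde x)^T\tilde x=u^T\tilde x+\epsilon,\qquad \epsilon:=\pi'^T\tilde x+\frac{\nu^Te}{2h}.$$

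Step 2 gives the identities

$$\beta u^T\tilde x+Sw^Ty-S_{k+1}(w^{k+1})^Ty^{k+1}=\Omega\,(u-w)^T(\tilde x-y),$$

$$H_0(\|w^{k+1}\|^2-\|w\|^2)=\Omega\big(2H'w^T(u-w)+h\|u\|^2-h\|w\|^2\big).$$

Also $\tilde x-y=-2H'w-\nu-e$ and $\beta=\Omega(1+h/H')$. Adding the terms, we obtain

$$\frac{V_{k+1}-V_k}{\Omega}=(w-u)^T(e+\nu)+h\|u\|^2-h\|w\|^2+\Big(1+\frac h{H'}\Big)\epsilon.$$

Substituting $u=v+\nu/(2h)$ shows that

$$-u^T(e+\nu)+h\|u\|^2+\epsilon=-g+h\|v\|^2-\frac{\|\nu\|^2}{4h}.$$

As $y\ge0$, a component $\nu_i$ can be negative only if $w_i>0$. Thus $w^T\nu\le0$. Finally, (3.2) and Young's inequality give

$$\frac h{H'}\epsilon\le\frac{h\mu}{H'}\|e\|^2+\frac{\|\nu\|^2}{4h}+\frac{h}{4H'^2}\|e\|^2.$$

Combining these relations proves (3.6). □

**Theorem 3.1** *Let $h=a/(4(2r+4)^2)$ and $H_k=1/b+(N-k)h$. If a solution lies within distance $R$ of $x^0$, then for all admissible answers*

$$\min_{k<N}\|e^k\|^2\le\frac{10R^2}{aNh(1+bNh)}. \tag{3.7}$$

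*Consequently, the upper bounds in (1.5) hold.*

*Proof* We have $H_{k+1}\ge1/b\ge1$ and $y^k\ge0$. Step 0 therefore ensures the hypothesis of (3.3) for $w=w^k$. Since $(2r+3)^2+5/4\le(2r+4)^2$, Lemmas 3.1 and 3.2 give

$$V_{k+1}-V_k\le\Omega_k\Big(\frac{\|w^k\|^2}{2b}-\frac a4\|e^k\|^2\Big). \tag{3.8}$$

By (3.4), $\beta_k/2\le\Omega_k\le\beta_k$, and $\sum_{k<N}\beta_k=bNh$.

Let $W=\max_{k\le N}\|w^k\|$. Sum (3.8) up to an index attaining this maximum and apply (3.5). This yields

$$H_0W^2-RW\le\tfrac12NhW^2\le\tfrac12H_0W^2,$$

so $W\le2R/H_0$. Now sum (3.8) over all $k<N$ and apply (3.5) again:

$$\frac a4\min_{k<N}\|e^k\|^2\le\frac{2R^2}{bH_0^2}+\frac{R^2}{2H_0bNh}\le\frac{5R^2}{2bH_0Nh}.$$

As $bH_0=1+bNh$, this is (3.7).

For $r\ge3/2$ we have $2r+4\le14r/3$, and hence $h\ge1/(88\kappa)$. Thus $\min_k\|e^k\|\le88\sqrt{10}\,\Gamma_NR/r$. The residual bound follows from (3.2). □

## 4 The descent and prediction–correction methods

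Let $\mu\in(0,1)$ and $\gamma\in(0,2)$. The methods of [15] use

$$d^k=e^k+\frac{\xi^k}{1+\mu},\qquad \varphi_k=\frac{\|e^k\|^2+(e^k)^T\xi^k}{1+\mu},\qquad \alpha_k=\frac{\gamma\varphi_k}{\|d^k\|^2}.$$

Their respective updates are

$$x^{k+1}=P_+[x^k-\alpha_kd^k]\qquad\text{and}\qquad x^{k+1}=P_+\Big[x^k-\frac{\alpha_kc_k}{1+\mu}F(\tilde x^k)\Big].$$

For either method and every solution $x^*$, Theorems 2.2 and 3.1 of [15] state that

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\gamma(2-\gamma)\frac{\varphi_k^2}{\|d^k\|^2}.$$

By (1.3), $\varphi_k\ge a\|e^k\|^2/2$ and $\|d^k\|\le(1+r)\|e^k\|$. When $c_k\equiv1$, summation and (3.2) give

$$\min_{k<N}\operatorname{res}(\tilde x^k)\le\frac{16\,\kappa R}{\sqrt{\gamma(2-\gamma)N}}. \tag{4.1}$$

The next theorem shows that no sharper analysis can improve the dependence on $N$, $r$ and $\eta$.

**Theorem 4.1** *Fix $N\ge1$, $R>0$ and $\underline c\in(0,1]$. There is an affine monotone NCP in $\mathcal R^{N+2}$, with an initial point at distance $R$ from its solution set, such that the following holds. For either method, and any rule for choosing $c_k\in[\underline c,1]$, there are admissible answers with*

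$$\min\{\operatorname{res}(x^k),\operatorname{res}(\tilde x^k)\}\ge\frac{\kappa R}{7\sqrt N}\qquad(0\le k<N).$$

*Proof* Take $s$ and $m$ from (2.2), and let $\lambda$ be small. Constants may now also depend on $\underline c$. Put $T=1/\lambda$ and $I=\{1,2\}$, and let $B$ be the rotation of the plane through a right angle. Define

$$F_I(x)=\frac{B(x_I-T\mathbf 1)}{s\sqrt N},\qquad F_i(x)=0\ \ (i>2),\qquad x^0=(T+R,T,\lambda,\dots,\lambda)^T.$$

The nearest solution is $(T,T,\lambda,\dots,\lambda)^T$.

At iteration $k$, determine $\tilde x_I^k$ from $\tilde x^k_I+c_ksF_I(\tilde x^k)=x^k_I$. Write

$$f=F_I(\tilde x^k),\qquad z^k=x_I^k-T\mathbf 1,\qquad \tilde z^k=\tilde x_I^k-T\mathbf 1.$$

Then $f\perp\tilde z^k$, $\|f\|=\|\tilde z^k\|/(s\sqrt N)$ and $\|z^k\|^2=(1+c_k^2/N)\|\tilde z^k\|^2$.

We prove by induction that $x_i^k=\lambda$ for $i\ge k+3$ and that

$$(1+1/N)^{-k/2}R-O(\lambda)\le\|z^k\|\le O(1). \tag{4.2}$$

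Assume this for some $k<N$. Since $(1+1/N)^{-N/2}>0.606$, we have $\|\tilde z^k\|\ge0.6R$ for small $\lambda$.

Apply Lemma 2.2 with $t=sf$ and $j=k+3$, and leave all other coordinates unchanged. Its hypotheses hold because $g=s\|f\|^2$, $s\le m$, and $x_i^k/\tilde x_i^k=1+O(\lambda)$ on $I$. The resulting answer is admissible, and $(\xi^k)^Te^k=-\eta\|e^k\|^2$.

It follows that $\varphi_k\le a\|e^k\|^2$ and $\|d^k\|\ge(e^k)^Td^k/\|e^k\|\ge a\|e^k\|$. Hence $0<\alpha_k\le2/a$. Moreover, $(1+\mu)d^k=c_kF(\tilde x^k)-\pi^k$ and $\pi_I^k=O(\lambda)$. For either method the projection is therefore inactive on $I$, and

$$z^{k+1}=\tilde z^k+c_k\Big(s-\frac{\alpha_k}{1+\mu}\Big)f+O(\lambda).$$

Orthogonality gives $\|z^{k+1}\|\ge\|\tilde z^k\|-O(\lambda)$, and $z^{k+1}=O(1)$. The coordinates $i>k+3$ do not change. This completes the induction.

For small $\lambda$, the minimum defining the residual selects $F_i$ on $I$. Both residuals are thus at least $0.6R/(s\sqrt N)$, and $1/s\ge\kappa/4$ finishes the proof. □

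**Remark 4.1** For fixed $\gamma$ and $c_k\equiv1$, the two methods have worst-case residual of order $\kappa R/\sqrt N$. By (1.5), they are optimal up to a constant while $N=O(\kappa/b)$. In general they lose a factor of order $\sqrt{1+bN/\kappa}$.

## 5 The exact constant in the Euclidean case

When $\mu=0$, the constructions of Sects. 2 and 3 agree asymptotically for the shortest step.

**Theorem 5.1** *Let $\mu=0$, $\eta\in[0,1)$ and $r\ge3/2$. Then*

$$\lim_{N\to\infty}\frac{N\mathcal D_N}{R}=\frac{1-2\eta+r^2}{(1-\eta)^2}.$$

*Proof* Put $\kappa_0=2+(r^2-1)/a$, so that the asserted limit is $\kappa_0/a$. In Theorem 2.1, let $g_0\uparrow g_*$, $s\downarrow1/\kappa_0$ and $m\uparrow1/a$. This gives

$$\mathcal D_N^2\ge\frac{\kappa_0R^2}{aN(1+aN/\kappa_0)},$$

which proves the lower estimate.

For the upper estimate, note that now $v=\xi+e$ and $g=v^Te\ge a\|e\|^2$. Consequently,

$$\|v\|^2=\|\xi\|^2-\|e\|^2+2g\le\kappa_0g.$$

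Fix $\zeta\in(0,1/4)$ and put $H_*=1/(a\zeta^2)$. We run the method of Sect. 3 in two stages.

- In the first stage, $h_k=(1-2\zeta)/\kappa_0$, and $H_k$ decreases to $H_*$.
- In the second stage, $H_k$ decreases from $H_*$ to $H_N=\zeta$ in equal steps satisfying $h_k(\kappa_0+1/(4a\zeta^2))\le\zeta$. The number of these steps is chosen independently of $N$.

Thus $H_0/N\to(1-2\zeta)/\kappa_0$. By (3.4), the weights $\Omega_k$ sum to at most $a\zeta^2H_0$ in the first stage and to at least $H_0/(4\zeta)$ in the second.

In the first stage, the right side of (3.6) is at most

$$\|w^k\|\|e^k\|-\zeta a\|e^k\|^2\le\frac{\|w^k\|^2}{4\zeta a}.$$

In the second stage it is at most $\|e^k\|\big(\|w^k\|-(1-\zeta)a\|e^k\|\big)$.

Let $W=R/((1-\zeta)H_0)$, and suppose that

$$\|e^k\|\ge\frac{(1+4\zeta)W}{(1-\zeta)a}\qquad\text{for all }k<N. \tag{5.1}$$

We claim that $\|w^k\|\le W$ for every $k$. If this holds at all earlier indices, the second-stage increments of $V$ are negative. The first-stage increments sum to at most $\zeta H_0W^2$. Thus (3.5) gives

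$$H_0\|w^k\|^2-R\|w^k\|\le\zeta H_0W^2=H_0W^2-RW.$$

Since $W>R/H_0$, the claim follows.

Each second-stage increment is now at most $-4\zeta W^2\Omega_k$. Hence $V_N\le(\zeta-1)H_0W^2$. But (3.5) gives $V_N\ge-H_0W^2/4$, a contradiction. So (5.1) fails, and

$$\limsup_{N\to\infty}\frac{N\mathcal D_N}{R}\le\frac{1+4\zeta}{(1-\zeta)^2(1-2\zeta)}\cdot\frac{\kappa_0}{a}.$$

Letting $\zeta\to0$ completes the proof. □

## 6 Conclusion

For $r\ge3/2$ and bounded proximal parameters, the deterministic worst-case cost of criterion (1.3) has been determined up to absolute constants, jointly in the accuracy and in $r$, $\eta$ and $\mu$. The methods of [15] need order $r^4/\varepsilon^2$ systems when the other data are fixed. For small $\varepsilon$ this can be reduced to order $r^3/\varepsilon$, and no further.

These bounds count LQP systems rather than the work spent on each one, and the examples use dimensions that grow with $N$. Randomized methods, problems with a prescribed Lipschitz constant, and the exact constant for $\mu>0$ are not covered.
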